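\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newtheorem{DEFI}{Definition}

\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\R}{{\mathbb R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Converse Bounds Beyond Sphere Packing for the\\
Restricted Isometry of Compressed Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Fix the number $m$ of measurements and the sparsity $k$, and let the signal
length $n$ grow. The best Restricted Isometry Property (RIP) ratio of a real
$m\times n$ matrix then deteriorates polynomially in $n$. For $k=2$, Sarvotham
and Baraniuk placed this ratio between a packing bound and a covering bound that
have the same exponent, and they asked what happens for $k>2$. We show that
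packing does not govern the higher orders: for every $4\le k\le m$, the true
exponent is strictly larger than the packing exponent. When $m-k$ is fixed and
$m$ is large, it is at least about twice as large. In that range packing gives a
lower bound of order at most $n^{2}$, whereas we prove that every matrix has RIP
ratio at least $n^{4-\varepsilon}$. The proofs rest on a lifting principle: in a
well-conditioned matrix, a column that is close to the span of other columns can
be projected out without creating new near-dependencies. As a consequence, any
$n$ points in the $d$-dimensional unit cube, $d\ge3$, include $d+1$ points in a
slab of width $n^{-10/9+o(1)}$, and of width $n^{-2+\varepsilon}$ when $d$ is
large. This proves the analogue of the Motzkin--Schmidt conjecture, with a power
saving, in every dimension above two.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Compressed Sensing and the RIP Ratio}

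In Compressed Sensing (CS), a sparse signal $x\in\R^n$ is observed through
$m\ll n$ linear measurements $y=\Phi x$. Recovery is stable when $\Phi$ changes
the lengths of all sparse vectors by comparable factors
\cite{CandesTao,Candes2008}. A scale-invariant measure of this property is the
{\em RIP ratio}
\begin{equation*}
R(\Phi,k)=\frac{\max\{\|\Phi x\|^2:\ \|x\|=1,\ \|x\|_0\le k\}}
               {\min\{\|\Phi x\|^2:\ \|x\|=1,\ \|x\|_0\le k\}},
\end{equation*}
where $\|\cdot\|$ is the Euclidean norm and $\|x\|_0$ counts the non-zero
entries. Let $R^*(n,m,k)$ be the smallest RIP ratio of a matrix in
$\R^{m\times n}$. Sarvotham and Baraniuk \cite{SB} posed the problem of bounding
this quantity.

\subsection{How Fast Must the RIP Ratio Grow?}

The structural bound of \cite{SB} holds for all orders $k<m$, but it stays
bounded as $n\to\infty$. The growth in $n$ is caused by the crowding of many
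columns into $\R^m$. For $k=2$, the packing and covering bounds of \cite{SB}
quantify this crowding, and both are of order $n^{2/(m-1)}$. The case $k>2$ is
left there as an open problem.

Both bounds have natural extensions to $k>2$, which correspond to the Hamming and
Gilbert--Varshamov bounds of coding theory. Their exponents no longer agree. The
basic question is therefore whether a well-designed matrix can still meet the
packing bound. Coding theory suggests that it might. Over a field with $q$
elements, where $1/q$ plays the role of the least singular value, Reed--Solomon
codes meet the packing exponent for $k=m$. Whether real matrices can do as well
also matters for numerically stable erasure codes \cite{ChenDongarra}. We show
that they cannot, for any $k\ge4$.

\subsection{Notations and Definitions}
\label{sec:notation}

Throughout, $2\le k\le m$ are fixed, $\ell=m-k$ is the number of spare rows, and
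$n$ is large. We write $X\lesssim Y$ if $X\le CY$ with $C$ independent of $n$ and
of the matrix, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The symbol $|\cdot|$
denotes cardinality for finite sets and Lebesgue measure otherwise.

A matrix $\Phi$ is {\em normalized} if its columns $\phi_j$ have norm at most
one. Put
\begin{equation*}
\sigma_k(\Phi)=\min\{\|\Phi x\|:\ \|x\|=1,\ \|x\|_0\le k\},
\end{equation*}
and let $\sigma^*(n,m,k)$ be its maximum over normalized $m\times n$ matrices. If
the longest column has norm one, then the numerator of $R(\Phi,k)$ lies in
$[1,k]$. Hence $(\sigma^*)^{-2}\le R^*\le k(\sigma^*)^{-2}$.

\begin{DEFI}
The {\em growth exponent} is
\begin{equation*}
\beta(m,k)=\liminf_{n\to\infty}\frac{\log R^*(n,m,k)}{2\log n}
=\liminf_{n\to\infty}\frac{\log(1/\sigma^*(n,m,k))}{\log n}.
\end{equation*}
\end{DEFI}

Thus $\beta(m,k)\ge b$ means that every $m\times n$ matrix has RIP ratio at least
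$n^{2b-o(1)}$.

For a set $S$ of column indices, $\Phi_S$ is the corresponding submatrix, $V_S$
is its column span, and $P_S$ is the orthogonal projection onto $V_S^\perp$. We
write $\vol(\Phi_S)=\det(\Phi_S^T\Phi_S)^{1/2}$. In any ordering of the columns,
this is the product of the distances of each column from the span of the
preceding ones. For $j\in S$, let $d_j(S)=\dist(\phi_j,V_{S\setminus\{j\}})$.
This is the minimum of $\|\Phi x\|$ over all $x$ supported in $S$ with $x_j=1$,
so
\begin{equation}
|x_j|\,d_j(S)\le\|\Phi x\|\quad\mbox{for all $x$ supported in $S$},
\label{eq:dj}
\end{equation}
and
\begin{equation}
\sigma_k(\Phi)\le\min_{|S|=k,\ j\in S}d_j(S)\le\sqrt k\,\sigma_k(\Phi).
\label{eq:dsigma}
\end{equation}

Suppose that $\sigma_k(\Phi)>0$ and $|B|<k$. The {\em quotient} $\Phi/B$ is the
matrix with columns $P_B\phi_j$, $j\notin B$, regarded as having $m-|B|$ rows. It
is normalized if $\Phi$ is. Since $P_B\Phi x=\Phi(x+y)$ for some $y$ supported in
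$B$,
\begin{equation}
\sigma_{k-|B|}(\Phi/B)\ge\sigma_k(\Phi).
\label{eq:quotient}
\end{equation}
Together with $\sigma_{k+1}\le\sigma_k$, this gives
\begin{equation}
\beta(m+1,k+1)\ge\beta(m,k),\qquad \beta(m+1,k+1)\ge\beta(m+1,k).
\label{eq:monotone}
\end{equation}

\subsection{Contributions}

Packing arguments are a standard source of converse bounds in CS; see, for
example, \cite{FPRU}. For fixed $m$ and growing $n$, the closest earlier work is
in discrete geometry. Motzkin and Schmidt conjectured that any $n$ points in the
unit square include three in a strip of width $o(1/n)$; see \cite{Beck,Strip}. In
our terms, this says that the packing bound is not tight for $k=m=3$. A recent
construction \cite{Strip} shows that the width can be as large as
$n^{-3/2+o(1)}$.

In higher dimensions, Brass \cite{Brass}, Lefmann \cite{Lefmann}, and Zakharov
\cite{Zakharov} improved the pigeonhole bound for the smallest {\em volume} of a
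simplex spanned by a point set. Zakharov finds a small simplex, projects along
its span, and repeats, so that the volumes multiply. We use this device below. A
volume is a product of singular values, however, and such bounds do not show that
any one singular value is smaller than packing predicts. To our knowledge, no
power improvement of the packing bound for the least singular value was
previously known.

Our results are as follows.
\begin{enumerate}
\item The {\em lifting bound} (Theorem~\ref{th:lifting}) improves the packing
exponent by an explicit amount for every $4\le k\le m$.
\item The {\em doubling bound} (Theorem~\ref{th:doubling}) shows that
$\beta(m,m-\ell)\ge2-o(1)$ for every fixed $\ell$ as $m\to\infty$. The packing
exponent never exceeds one.
\item The analogue of the Motzkin--Schmidt conjecture holds with a power saving
in every dimension $d\ge3$ (Theorem~\ref{th:slab}).
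\end{enumerate}

The proofs share one idea. Suppose that a column lies very close to the span of
some other columns, and consider the direction of its residual. If a sparse
combination of further columns pointed in that direction, we could cancel the
residual and obtain a much smaller singular value. In a good matrix, therefore,
sparse combinations stay away from this direction, and we may project it out at
little cost. Packing is more effective in the smaller space, and the
near-dependencies found there lift back to the larger one. Removing one direction
gives the lifting bound. For the doubling bound we remove many directions and
then repeatedly subtract near-dependencies from one another, in the spirit of the
differencing methods of Karmarkar and Karp \cite{KK} and Wagner \cite{Wagner}.

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the bounds. Section~\ref{sec:packing} develops the
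packing argument in the weighted form needed later.
Sections~\ref{sec:lifting} and~\ref{sec:doubling} prove the lifting and doubling
bounds. Section~\ref{sec:geometry} gives the geometric interpretation, and
Section~\ref{sec:conclusions} describes what remains open.

\section{Main Results}
\label{sec:main}

\subsection{Packing and Covering Bounds: The Baseline for Every Order}

The first Theorem uses only standard volume and deletion arguments; compare
\cite{Barequet,Lefmann} for simplex volumes. It is the benchmark for the other
two.

\begin{THEO} {\em (Packing and Covering Bounds)}
Let $2\le k\le m$, $\ell=m-k$, and $t=\lfloor k/2\rfloor$. Then
\begin{equation*}
\frac{t}{\ell+t}\ \le\ \beta(m,k)\ \le\ \frac{k-1}{\ell+1}.
\end{equation*}
\label{th:baseline}
\end{THEO}

We call $t/(\ell+t)$ the {\em packing exponent}. For $k=2$ both sides equal
$1/(m-1)$, in agreement with \cite{SB}.

\subsection{Lifting Bound: Converse Bound for $k\ge4$}

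\begin{THEO} {\em (Lifting Bound)}
Let $4\le k\le m$ and $\ell=m-k$.
\begin{enumerate}
\item For every integer $t$ with $2\le t\le k/2$,
\begin{equation}
\beta(m,k)\ \ge\ \frac{1}{\ell+t+1}
\left(t+\frac{t-1}{\ell+t-1}+\beta(m,k-2t+2)\right).
\label{eq:recursion}
\end{equation}
\item With $t=\lfloor k/2\rfloor$,
\begin{equation}
\beta(m,k)\ \ge\ \frac{t}{\ell+t}
\left(1+\frac{t-1}{(\ell+2t-1)\left((\ell+t)^2-1\right)}\right).
\label{eq:strict}
\end{equation}
\item For square submatrices,
\begin{equation}
\beta(m,m)\ \ge\ \frac43-\frac{2}{3(\lfloor m/2\rfloor+1)}\ \ge\ \frac{10}{9}.
\label{eq:square}
\end{equation}
\end{enumerate}
\label{th:lifting}
\end{THEO}

By (\ref{eq:strict}), the packing bound misses the optimal RIP ratio by a power
of $n$ whenever $k\ge4$, whatever the number of measurements.

\subsection{Doubling Bound: Converse Bound for Nearly Square Submatrices}

\begin{THEO} {\em (Doubling Bound)}
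For every integer $\ell\ge0$,
\begin{equation*}
\lim_{m\to\infty}\beta(m,m-\ell)\ \ge\ 2,
\end{equation*}
where the limit exists in $[0,\infty]$. Equivalently, for every $\varepsilon>0$
there is an $m_0=m_0(\ell,\varepsilon)$ such that, for each $m\ge m_0$ and all
sufficiently large $n$, every $\Phi\in\R^{m\times n}$ satisfies
$R(\Phi,m-\ell)\ge n^{4-\varepsilon}$.
\label{th:doubling}
\end{THEO}

In this range, the optimal RIP ratio is thus at least about the square of the
packing bound.

\subsection{Numerical Illustration of the Bounds}

Table~\ref{tab:values} compares the exponents for several problem sizes.

\begin{table}[h]
\centering
\caption{Bounds on the growth exponent $\beta(m,k)$.}
\label{tab:values}
\begin{tabular}{c|ccc}
$(m,k)$ & Packing (lower) & This paper (lower) & Covering (upper)\\ \hline
$(4,4)$   & $1$   & $10/9$  & $3$\\
$(5,4)$   & $2/3$ & $11/16$ & $3/2$\\
$(6,4)$   & $1/2$ & $38/75$ & $1$\\
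$(6,6)$   & $1$   & $7/6$   & $5$\\
$(10,10)$ & $1$   & $11/9$  & $9$\\
$(m,m-\ell)$, $m\to\infty$ & $1-o(1)$ & $2-o(1)$ & $(m-\ell-1)/(\ell+1)$
\end{tabular}
\end{table}

\section{Packing and Covering Bounds for the RIP Ratio}
\label{sec:packing}

\subsection{Collisions Between Column Spans}

When many subspaces of the same dimension are present, some of them must pass
close to one another. We count such pairs, and we keep track of the size of the
coefficients involved.

\begin{DEFI}
Two sets $S,S'$ of linearly independent columns of $\Phi$ {\em $\delta$-collide}
if there is an $x$ supported in $S\cup S'$ with $\|\Phi x\|\le\delta$ and
\begin{equation*}
|x_j|\ge\frac1{d_j(S)}\ \mbox{ for } j\in S\setminus S',\qquad
|x_j|\ge\frac1{d_j(S')}\ \mbox{ for } j\in S'\setminus S.
\end{equation*}
Every such set collides with itself, with $x=0$.
\end{DEFI}

\begin{LEMM} {\em (Collisions)}
Let $\Phi$ have $r$ rows, let $1\le t<r$, and suppose that any $t$ columns are
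linearly independent. Give each $t$-set $S$ of columns a weight $W(S)\ge0$. Then,
for $0<\delta\le1$,
\begin{equation*}
\delta^{r-t}\Big(\sum_SW(S)\Big)^2\ \lesssim\
\sum_{(S,S')\ \delta\text{-colliding}}W(S)W(S'),
\end{equation*}
with a constant that depends only on $r$.
\label{lem:collision}
\end{LEMM}

\noindent{\bf Proof:}
Write each $u\in V_S$ as $\Phi x(u)$, with $x(u)$ supported in $S$. Then
$|x_j(u)|\,d_j(S)$ is the distance from $u$ to $V_{S\setminus\{j\}}$. Hence
\begin{equation*}
D_S=\{u\in V_S:\ \|u\|\le C_0,\ |x_j(u)|\ge1/d_j(S)\mbox{ for all }j\in S\}
\end{equation*}
is a $t$-dimensional ball from which $t$ slabs of width two have been removed.
For a large enough $C_0=C_0(t)$, its $t$-dimensional volume is at least one. Let
\begin{equation*}
E_S=D_S+\{v\in V_S^\perp:\ \|v\|\le\delta/2\}.
\end{equation*}
Then $|E_S|\asymp\delta^{r-t}$, and $E_S$ lies in the ball of radius $C_0+1$.

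If $E_S$ meets $E_{S'}$, then there are $u\in D_S$ and $u'\in D_{S'}$ with
$\|u-u'\|\le\delta$. The difference of their coefficient vectors shows that $S$
and $S'$ $\delta$-collide. Put $f=\sum_SW(S){\bf 1}_{E_S}$. By the
Cauchy--Schwarz inequality on the ball,
\begin{equation*}
\delta^{2(r-t)}\Big(\sum_SW(S)\Big)^2\lesssim\Big(\int f\Big)^2\lesssim\int f^2
\lesssim\delta^{r-t}\sum_{(S,S')\ \delta\text{-colliding}}W(S)W(S').
\end{equation*}
Dividing by $\delta^{r-t}$ proves the Lemma. \qed

\subsection{The Baseline Exponents}

\noindent{\bf Proof of Theorem~\ref{th:baseline}:}
First let $k=2t$, and let $\Phi$ be normalized with $\sigma_k(\Phi)>0$. Apply
Lemma~\ref{lem:collision} with $W=1$ and $\delta=Cn^{-t/(m-t)}$. For large $C$
there are more than $\binom nt$ colliding pairs, so two distinct sets collide.
Since $d_j\le1$, the corresponding $x$ has $\|x\|\ge1$. Thus
$\sigma_k(\Phi)\le\delta$, which is the lower bound because $m-t=\ell+t$. The
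case of odd $k$ follows from (\ref{eq:monotone}).

For the upper bound, draw $2n$ columns independently and uniformly from the unit
ball. A column falls within distance $h$ of a given $(k-1)$-dimensional subspace
with probability $\lesssim h^{\ell+1}$. So the expected number of $k$-sets $S$
with $\min_jd_j(S)\le h$ is $\lesssim n^kh^{\ell+1}$. This is at most $n$ for a
suitable $h\asymp n^{-(k-1)/(\ell+1)}$. Fix an outcome with at most $n$ such
sets, and delete one column from each. At least $n$ columns remain, and they
satisfy $\sigma_k\ge h/\sqrt k$ by (\ref{eq:dsigma}). \qed

\section{Lifting Bound for the RIP Ratio}
\label{sec:lifting}

We prove Theorem~\ref{th:lifting} after three Lemmas. The first is also the basis
of Section~\ref{sec:doubling}.

\subsection{Lifting from a Quotient}

\begin{LEMM} {\em (Lifting)}
Let $\sigma_k(\Phi)\ge\epsilon>0$. Let $B$ and $T$ be disjoint sets of columns
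with $\|P_B\phi_\tau\|\le\rho$ for all $\tau\in T$. If $x$ is supported outside
$B\cup T$ and $|B|+|T|+\|x\|_0\le k$, then
\begin{equation*}
\|P_B\Phi x\|\ \le\ \Big(1+\sqrt{|T|}\,\frac\rho\epsilon\Big)\,
\|P_{B\cup T}\Phi x\|.
\end{equation*}
\label{lem:lifting}
\end{LEMM}

\noindent{\bf Proof:}
Put $v=P_{B\cup T}\Phi x$. There is an $a$ supported in $T$ with
$P_B\Phi x=P_B\Phi a+v$. The supports of $x$ and $a$ are disjoint, so
(\ref{eq:quotient}) gives
\begin{equation*}
\|v\|=\|P_B\Phi(x-a)\|\ge\epsilon\|x-a\|\ge\epsilon\|a\|.
\end{equation*}
Therefore
$\|P_B\Phi a\|\le\sqrt{|T|}\,\rho\|a\|\le\sqrt{|T|}\,(\rho/\epsilon)\|v\|$. \qed

\subsection{Spreading and Local Packing}

The next Lemma lets us assume that most columns are far from any given subspace
of dimension less than $k$.

\begin{LEMM} {\em (Spreading)}
Fix $b,\eta>0$. Let $n$ be large, and let $\Phi$ be a normalized $m\times n$
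matrix with $\sigma_k(\Phi)\ge n^{-b}$. Then there is a normalized $m\times n'$
matrix, with $n'\asymp n$ and $\sigma_k\gtrsim n^{-b}$, in which at most $n'/2$
columns lie within distance $n^{-\eta}$ of any subspace of dimension less than
$k$.
\label{lem:spreading}
\end{LEMM}

\noindent{\bf Proof:}
Suppose that more than half of the columns lie within $n^{-\eta}$ of such a
subspace $V$. Keep only those columns, stretch $V^\perp$ by the factor $n^\eta$
while fixing $V$, and divide by $\sqrt2$. The new matrix is normalized, and
$\sigma_k$ has decreased by a factor of at most $\sqrt2$.

The span of any $k$ columns contains a non-zero vector orthogonal to $V$. The
stretch lengthens this vector by $n^\eta$ and shortens no vector. So the
operation multiplies the volume of every $k$-set by at least $2^{-k/2}n^\eta$,
which exceeds $n^{\eta/2}$ for large $n$. These volumes are initially at least
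$n^{-kb}$ and never exceed one. The operation can therefore be repeated at most
$2kb/\eta$ times, and the final matrix has the stated properties. \qed

Call a vector {\em $t$-flat} if it has exactly $t$ non-zero entries, each of
modulus at least $1/(8t)$.

\begin{LEMM} {\em (Local Packing)}
Let $\Psi$ have $r$ rows and $\sigma_{2t}(\Psi)\ge\epsilon>0$. Let $K\subset\R^r$
be a rectangular box, with any center, whose sides have length at least
$\epsilon$. Then
\begin{equation*}
\sum_{|A|=t}\vol(\Psi_A)\,
\big|\{z\in\R^A:\ z\mbox{ is $t$-flat},\ \Psi z\in K\}\big|
\ \lesssim\ \epsilon^{-(r-t)}|K|.
\end{equation*}
\label{lem:local}
\end{LEMM}

\noindent{\bf Proof:}
The term indexed by $A$ is the $t$-dimensional volume of the image under $\Psi$
of the indicated set, and this image lies in $V_A\cap K$. Two $t$-flat vectors
with different supports are at distance at least $1/(8t)$, so their images are at
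distance at least $\epsilon/(8t)$. Thicken each image by the open ball of radius
$\epsilon/(16t)$ in $V_A^\perp$. The thickened sets are disjoint and lie in a box
of volume at most $2^r|K|$. \qed

\subsection{Proof of the Lifting Bound}

\noindent{\bf Proof of Theorem~\ref{th:lifting}:}
Fix $b>\beta(m,k)$, $b'<\beta(m,k-2t+2)$, and $0<\eta<1$. For arbitrarily large
$n$ there is a normalized $m\times n$ matrix with $\sigma_k\ge n^{-b}$. Apply
Lemma~\ref{lem:spreading} to it, and call the result $\Phi$. Thus $\Phi$ has
$n'\asymp n$ columns, and $\sigma_k(\Phi)\ge\epsilon$ for some
$\epsilon\asymp n^{-b}$. Put
\begin{equation*}
\rho=n^{-b'},\qquad q=t-1,\qquad r=\ell+2t,\qquad \theta=n^{-q\eta}.
\end{equation*}

{\bf Step 1: Two nearly parallel columns.}
By the choice of $b'$ and (\ref{eq:dsigma}), for large $n$ there is a set of
$k-2t+2$ columns of $\Phi$ in which one column, with index $\tau$, lies within
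$\rho$ of the span of the others. In particular $\epsilon\le\rho$. Choose a second
index $\alpha$ in this set, and let $\Psi$ be the quotient of $\Phi$ by the
remaining $k-2t$ columns. Then $\Psi$ has $r$ rows,
\begin{equation*}
\sigma_{2t}(\Psi)\ge\epsilon,\qquad\mbox{and}\qquad
\dist(\psi_\tau,\R\psi_\alpha)\le\rho.
\end{equation*}
From now on, spans and projections refer to $\Psi$. Let $P=P_{\{\alpha,\tau\}}$
and $\Lambda=2\rho/\epsilon$. By Lemma~\ref{lem:lifting}, every $2q$-sparse vector
$w$ supported outside $\{\alpha,\tau\}$ satisfies
\begin{equation}
\|P_{\{\alpha\}}\Psi w\|\le\Lambda\|P\Psi w\|.
\label{eq:liftone}
\end{equation}

{\bf Step 2: Collisions are frequent after projection.}
Call a $q$-set $S$ {\em good} if it avoids $\{\alpha,\tau\}$ and
$\vol(P\Psi_S)\ge\theta$. To construct good sets, choose columns one at a time,
each at distance more than $n^{-\eta}$ from the span of $\psi_\alpha$,
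$\psi_\tau$, and the earlier choices. This span corresponds to a subspace of
$\R^m$ of dimension at most $k-t$. So at least $n'/2$ choices are available at
each step, and there are $\asymp n^q$ good sets. Since $\Psi$ is normalized, a
good set satisfies
\begin{equation}
\vol(\Psi_S)\ge\theta,\qquad
\|P\Psi y\|\gtrsim\theta\|y\|\quad\mbox{for all $y$ supported in $S$}.
\label{eq:good}
\end{equation}

Let $x$ be a random vector whose support $S$ is a uniformly chosen good set and
whose non-zero entries are independent and uniform on $[1,2]$. Let $x'$, with
support $S'$, be an independent copy. Put $u=\Psi(x-x')$.

The vector $P\Psi x$ lies in a ball of radius $2q$ in a space of dimension $r-2$.
For $0<\delta\le1$, partition this ball into $\lesssim\delta^{-(r-2)}$ cells of
diameter at most $\delta$. The Cauchy--Schwarz inequality gives
$\Pr(\|Pu\|\le\delta)\gtrsim\delta^{r-2}$. On the other hand, since
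$\vol(P\Psi_S)\ge\theta$,
\begin{equation*}
\Pr(\|Pu\|\le\delta,\ S=S')\lesssim n^{-q}\delta^q/\theta.
\end{equation*}
Note that $r-2-q=\ell+t-1$, and take
\begin{equation}
\delta=C_1(n^q\theta)^{-1/(\ell+t-1)}
\label{eq:delta}
\end{equation}
with a sufficiently large constant $C_1$. For large $n$ we have $\delta\le1$ and
\begin{equation}
\Pr(\|Pu\|\le\delta,\ S\ne S')\gtrsim\delta^{r-2}.
\label{eq:lower}
\end{equation}
On this event $\|x-x'\|\ge1$, so $\delta\ge\epsilon$ by (\ref{eq:quotient}).

{\bf Step 3: Each collision lies in a thin box.}
Consider an outcome in the event (\ref{eq:lower}). Choose $j\in S'$ to maximize
$\dist(\psi_j,V_S)$. Since $S'\ne S$, the maximum lies in $[\epsilon,1]$, and
$j\notin S$. Let $L$ be the power of two with
\begin{equation}
L/2<\dist(\psi_j,V_S)\le L,
\label{eq:L}
\end{equation}
and put $L^+=\max(L,\delta)$. There are $\lesssim\log n$ possible values of $L$.

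Every column in $S'$ is within $L$ of $V_S$. Hence $u=\Psi y+v$, with $y$
supported in $S$ and $\|v\|\le2qL$. It follows that
$\|P\Psi y\|\le\delta+2qL$, and (\ref{eq:good}) gives
$\|u\|\le C_2L^+/\theta$ for a constant $C_2\ge1$.

Choose an orthonormal basis of $\R^r$ whose first vector is parallel to
$\psi_\alpha$ and whose first two vectors span $V_{\{\alpha,\tau\}}$. By the bound
on $\|u\|$ and (\ref{eq:liftone}), the vector $u$ lies in the box
\begin{equation*}
K_L=[-C_2L^+/\theta,\ C_2L^+/\theta]\times[-\Lambda\delta,\Lambda\delta]
\times[-\delta,\delta]^{r-2}.
\end{equation*}
This box contains the ball of radius $\delta$, and
$|K_L|\asymp L^+\Lambda\delta^{r-1}/\theta$.

{\bf Step 4: The box holds few collisions.}
Write $x'=x''+x'_je_j$, where $e_j$ is the $j$th coordinate vector and $x''$ has
$t-2$ non-zero entries. The vector $z=x-x'_je_j$ has support $A=S\cup\{j\}$ and
satisfies $\Psi z\in\Psi x''+K_L$.

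Fix $L$ and $x''$. For each good $S$ and each $j$ satisfying (\ref{eq:L}), let
\begin{equation*}
{\cal Z}_{S,j}=\{z\in[1,2]^S\times[-2,-1]^{\{j\}}:\ \Psi z\in\Psi x''+K_L\}.
\end{equation*}
We claim that
\begin{equation}
\sum_{S,j}|{\cal Z}_{S,j}|\ \lesssim\ \frac{\epsilon^{-(r-t)}|K_L|}{\theta L^+}
\ \asymp\ \epsilon^{-(r-t)}\Lambda\delta^{r-1}\theta^{-2}.
\label{eq:claim}
\end{equation}
Each $A$ arises from at most $t$ pairs $(S,j)$, and $\vol(\Psi_A)\ge\theta L/2$.
If $L\ge\delta$, the claim therefore follows directly from Lemma~\ref{lem:local}.

If $L<\delta$, choose $g\in\R^A$ with $g_j=1$ and $\|\Psi g\|\le L$. For
$z\in{\cal Z}_{S,j}$ and $|s|\le\delta/L$, we have
$\Psi(z+sg)\in\Psi x''+2K_L$. Suppose that $|z_i+sg_i|<1/(8t)$ for some such $s$.
Since $|z_i|\ge1$, this forces $|g_i|\ge L/(2\delta)$, so the set of these $s$ has
length at most $\delta/(2tL)$. Summing over $i\in A$, we see that $z+sg$ is
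$t$-flat for a set of $s\in[-\delta/L,\delta/L]$ of length at least $\delta/L$. In
contrast, $z+sg\in{\cal Z}_{S,j}$ for a set of $s$ of length at most one, because
$g_j=1$. Integrating over the lines parallel to $g$ gives
\begin{equation*}
\big|\{z\in\R^A:\ z\mbox{ is $t$-flat},\ \Psi z\in\Psi x''+2K_L\}\big|
\ \ge\ \frac\delta L\,|{\cal Z}_{S,j}|.
\end{equation*}
Lemma~\ref{lem:local} now yields (\ref{eq:claim}) in this case as well.

Each pair of good supports has probability $\asymp n^{-2q}$. There are at most
$n^{t-2}$ supports for $x''$, and its entries range over a unit cube. We
integrate (\ref{eq:claim}) over $x''$ and sum over $L$. Since $2q-(t-2)=t$, we
obtain
\begin{equation}
\Pr(\|Pu\|\le\delta,\ S\ne S')\ \lesssim\
n^{-t}\epsilon^{-(r-t)}\Lambda\delta^{r-1}\theta^{-2}\log n.
\label{eq:upper}
\end{equation}

{\bf Step 5: Comparison.}
Combining (\ref{eq:lower}) and (\ref{eq:upper}) with $\Lambda=2\rho/\epsilon$ and
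$r-t=\ell+t$, we find
\begin{equation*}
\epsilon^{\ell+t+1}\ \lesssim\ n^{-t}\rho\,\delta\,\theta^{-2}\log n.
\end{equation*}
This holds for arbitrarily large $n$. By (\ref{eq:delta}), therefore,
\begin{equation*}
(\ell+t+1)\,b\ \ge\ t+b'+\frac{q(1-\eta)}{\ell+t-1}-2q\eta.
\end{equation*}
Letting $\eta\to0$, $b\to\beta(m,k)$, and $b'\to\beta(m,k-2t+2)$ proves
(\ref{eq:recursion}).

For the second statement, take $t=\lfloor k/2\rfloor$. Then
$k-2t+2\in\{2,3\}$, and Theorem~\ref{th:baseline} gives
$\beta(m,k-2t+2)\ge1/(\ell+2t-1)$. Substituting this in (\ref{eq:recursion}) and
using the identity
\begin{equation*}
\frac{t-1}{\ell+t-1}+\frac1{\ell+2t-1}
=\frac t{\ell+t}+\frac{t(t-1)}{(\ell+t)(\ell+t-1)(\ell+2t-1)}
\end{equation*}
yields (\ref{eq:strict}). For the third statement, take $\ell=0$ and $t=2$, so
that (\ref{eq:recursion}) reads $\beta(m,m)\ge1+\beta(m,m-2)/3$.
Theorem~\ref{th:baseline} gives
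$\beta(m,m-2)\ge1-2/(\lfloor m/2\rfloor+1)$, and (\ref{eq:square}) follows. \qed

\section{Doubling Bound for the RIP Ratio}
\label{sec:doubling}

By (\ref{eq:monotone}), the exponent $\beta(m,m-\ell)$ is non-decreasing in $m$
and non-increasing in $\ell$. Define
\begin{equation*}
\beta_\ell=\lim_{m\to\infty}\beta(m,m-\ell)\in[0,\infty],\qquad
G=\inf_{\ell\ge0}\beta_\ell.
\end{equation*}
Theorem~\ref{th:doubling} is the assertion that $G\ge2$.

It is essential to treat all $\ell$ at once. By the definition of $G$, in high
enough dimension we can find a near-dependency of size about $n^{-G}$ while
leaving any prescribed number of dimensions unused. We can then search the unused
dimensions for another one. In a matrix with $\sigma_k$ close to $n^{-G}$, all of
these near-dependencies are almost extremal, and Lemma~\ref{lem:lifting} loses
almost nothing.

\subsection{Many Columns Close to One Span}

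\begin{LEMM}
Suppose that $G<\infty$. Fix $\eta>0$ and integers $\ell\ge0$ and $N\ge1$. There
is an $m$ for which the following holds, with $k=m-\ell$ and for all large $n$.
Every normalized $m\times n$ matrix with $\sigma_k(\Phi)\ge n^{-G-\eta}$ has
disjoint sets of columns $B$ and $T$ with
\begin{equation*}
|B|=k-N,\qquad |T|=N,\qquad
\|P_B\phi_\tau\|\le n^{-G+3\eta}\ \mbox{ for all }\tau\in T.
\end{equation*}
\label{lem:targets}
\end{LEMM}

\noindent{\bf Proof:}
Put $r_{2N}=\ell$. For $i=2N,\dots,1$, use $\beta_{r_i}\ge G$ to choose
$r_{i-1}\ge r_i+2$ with
\begin{equation}
\beta(r_{i-1},\,r_{i-1}-r_i)>G-\eta.
\label{eq:ranks}
\end{equation}
Let $m=r_0$, $\epsilon=n^{-G-\eta}$, and $\rho=n^{-G+\eta}$.

We first use successive projections, as in \cite[Lemma~2.3]{Zakharov}. Start with
$A_0=\emptyset$, and suppose that $|A_{i-1}|=m-r_{i-1}$. The quotient
$\Phi/A_{i-1}$ is normalized and has $r_{i-1}$ rows. By (\ref{eq:ranks}) and
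(\ref{eq:dsigma}), for large $n$ it has a set $S_i$ of $r_{i-1}-r_i$ columns in
which one column, with index $\tau_i$, lies within $\rho$ of the span of the
others. Put $A_i=A_{i-1}\cup S_i$. Then
\begin{equation}
\dist(\phi_{\tau_i},V_{A_i\setminus\{\tau_i\}})\le\rho,
\label{eq:taui}
\end{equation}
and $|A_{2N}|=k$.

Let $T_0=\{\tau_1,\dots,\tau_{2N}\}$ and $B_0=A_{2N}\setminus T_0$. Since
$A_i\setminus\{\tau_i\}\subset B_0\cup\{\tau_1,\dots,\tau_{i-1}\}$,
(\ref{eq:taui}) implies
\begin{equation*}
\vol(P_{B_0}\Phi_{T_0})\le\rho^{2N}.
\end{equation*}
Now reorder $T_0$ greedily. At each step, take the remaining column that is
farthest from the span of $B_0$ and the columns already taken. The resulting
distances satisfy $h_1\ge h_2\ge\dots\ge h_{2N}\ge\epsilon$, and their product is
the same volume. Hence $h_N^N\epsilon^N\le\rho^{2N}$, that is,
\begin{equation*}
h_N\le\rho^2/\epsilon=n^{-G+3\eta}.
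\end{equation*}
Let $B$ consist of $B_0$ and the first $N$ columns in the greedy order, and let
$T$ consist of the last $N$. Every column in $T$ lies within $h_{N+1}\le h_N$ of
$V_B$. \qed

\subsection{A Recursion for Near-Dependent Sets}

Lemmas~\ref{lem:lifting} and~\ref{lem:targets} allow us to make sets of $t$
columns collide in dimension $2t+\ell$, and then to return to one common space.
We can do this for a whole range of $t$, so the output of one round can serve as
the input of the next. The following Lemma describes a single round.

\begin{LEMM}
Let $\Phi$ be normalized, with $k+\ell$ rows and $\sigma_k(\Phi)\ge\epsilon>0$.
Let $B$ and $T$ be disjoint, with $|B|=k-N$, $|T|=N$, and
$\|P_B\phi_\tau\|\le\rho$ for $\tau\in T$. Put $\Lambda=1+\sqrt N\rho/\epsilon$
and fix $\kappa>0$. For $1\le t\le N$, define
\begin{equation*}
Z_t=\sum_{|S|=t}W(S),\qquad W(S)=\prod_{j\in S}d_j(S)^{-1/\kappa},
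\end{equation*}
where $S$ ranges over sets disjoint from $B\cup T$ and $d_j$ is computed in
$\Phi/B$. Then, for $2t\le N$ and $0<\delta\le1$,
\begin{equation}
\delta^{\ell+t}Z_t^2\ \lesssim\ \sum_{i=0}^{t}
(\Lambda\delta)^{2(t-i)/\kappa}\,\epsilon^{-i/\kappa}\,Z_{2t-i}.
\label{eq:Z}
\end{equation}
\label{lem:Z}
\end{LEMM}

\noindent{\bf Proof:}
Choose $T'\subset T$ with $|T'|=N-2t$. The quotient $\Phi/(B\cup T')$ has
$\ell+2t$ rows, and any $2t$ of its columns are independent by
(\ref{eq:quotient}). Apply Lemma~\ref{lem:collision} to its columns outside $T$,
with the weights $W$. This gives
\begin{equation}
\delta^{\ell+t}Z_t^2\lesssim\sum W(S)W(S'),
\label{eq:Zcollide}
\end{equation}
where the sum is over the pairs that $\delta$-collide in $\Phi/(B\cup T')$.

Take such a pair, with collision vector $x$, and put $U=S\cup S'$ and
$i=|S\cap S'|$. Distances in $\Phi/(B\cup T')$ are no larger than the
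corresponding distances in $\Phi/B$. So $|x_j|\ge1/d_j(S)$ for
$j\in S\setminus S'$, with $d_j$ computed in $\Phi/B$. Since $|B|+|T'|+2t=k$,
Lemma~\ref{lem:lifting} gives $\|P_B\Phi x\|\le\Lambda\delta$. By (\ref{eq:dj}),
\begin{equation*}
d_j(U)\le\Lambda\delta\,d_j(S)\quad\mbox{for }j\in S\setminus S',
\end{equation*}
and the same holds with $S$ and $S'$ interchanged. For $j\in S\cap S'$, the bound
$d_j(S')\ge\epsilon$ gives
\begin{equation*}
d_j(U)\le d_j(S)\le d_j(S)\,d_j(S')/\epsilon.
\end{equation*}
Multiplying these inequalities over $j\in U$, we obtain
\begin{equation*}
W(S)W(S')\le(\Lambda\delta)^{2(t-i)/\kappa}\,\epsilon^{-i/\kappa}\,W(U).
\end{equation*}
The set $U$ has $2t-i$ elements and arises from at most $3^{2t}$ pairs $(S,S')$.
Substituting in (\ref{eq:Zcollide}) proves (\ref{eq:Z}). \qed

The number two in Theorem~\ref{th:doubling} is visible in (\ref{eq:Z}). When $t$
is much larger than $\ell$, a collision costs about $t$ powers of $\delta$, while
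it improves up to $2t$ distances by the factor $\delta$.

\subsection{Proof of the Doubling Bound}

\noindent{\bf Proof of Theorem~\ref{th:doubling}:}
Suppose that $G<2$, and put
\begin{equation*}
\gamma=\frac{2-G}5,\qquad \kappa=2-\gamma,\qquad \eta=\frac{\gamma^2}{40},
\qquad b=G+\eta.
\end{equation*}
Note that $b<2-4\gamma$. Choose $\ell$ with $\beta_\ell<b$. Then choose a positive
integer $t_0\ge8\ell/\gamma$, and let $J=\lceil10/\gamma^2\rceil$ and
$N=2^Jt_0$. Finally, take $m$ and $k=m-\ell$ from Lemma~\ref{lem:targets}. None of
these parameters depends on $n$.

Since $\beta(m,k)\le\beta_\ell<b$, there are arbitrarily large $n$ for which some
normalized $m\times n$ matrix has $\sigma_k\ge\epsilon=n^{-b}$. We let $n$ tend to
infinity through these values. Lemma~\ref{lem:targets} supplies sets $B$ and $T$
to which Lemma~\ref{lem:Z} applies, with
\begin{equation*}
\Lambda=1+\sqrt N\,n^{4\eta}\le n^{5\eta}.
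\end{equation*}

For $1\le t\le N$, put $\zeta_t=(\kappa/t)\log_nZ_t$. Each distance in the
definition of $Z_t$ lies in $[\epsilon,1]$, and the sum has $\binom{n-k}t$ terms.
Hence
\begin{equation}
\kappa-o(1)\ \le\ \zeta_t\ \le\ \kappa+b.
\label{eq:range}
\end{equation}

Let $t_0\le t\le N/2$. Apply (\ref{eq:Z}) with $\delta=n^{-\gamma}$, and let $i$
index the largest term on its right side. Taking logarithms gives
\begin{equation*}
(2t-i)\,\zeta_{2t-i}\ \ge\
2t\zeta_t-\kappa(\ell+t)\gamma+2(t-i)(\gamma-5\eta)-ib-o(1).
\end{equation*}
Subtracting $(2t-i)\zeta_t$ and using $2-\kappa=\gamma$, we find
\begin{equation}
(2t-i)(\zeta_{2t-i}-\zeta_t)\ \ge\
i\,(\zeta_t-b-2\gamma)+\big(\gamma^2t-10\eta t-\kappa\ell\gamma\big)-o(1).
\label{eq:increment}
\end{equation}
The first term on the right is non-negative for large $n$, by (\ref{eq:range})
and $b+2\gamma<\kappa-\gamma$. The second is at least $\gamma^2t/2$, because
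$10\eta=\gamma^2/4$ and $\kappa\ell\gamma\le2\ell\gamma\le\gamma^2t/4$. Since
$2t-i\le2t$, it follows for large $n$ that
\begin{equation*}
\zeta_{2t-i}\ \ge\ \zeta_t+\gamma^2/5.
\end{equation*}

Thus every $t\in[t_0,N/2]$ has a successor $t'\in[t,2t]$ with
$\zeta_{t'}\ge\zeta_t+\gamma^2/5$. Starting from $t_0$, we can take $J$ such steps,
because $N=2^Jt_0$. The total increase is at least $J\gamma^2/5\ge2$. By
(\ref{eq:range}), however, the total increase is at most $b+o(1)<2$. This
contradiction shows that $G\ge2$. \qed

\section{Geometric Interpretation: Points in Thin Slabs}
\label{sec:geometry}

A {\em slab} of width $w$ is the closed region between two parallel hyperplanes
at distance $w$. Let $w_d(n)$ be the least $w$ such that any $n$ points in
$[0,1]^d$ include $d+1$ points in a slab of width $w$. Cutting the cube into
parallel slabs gives $w_d(n)=O(1/n)$. The Motzkin--Schmidt conjecture is the
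assertion that $w_2(n)=o(1/n)$.

\begin{THEO}
For every fixed $d\ge3$,
\begin{equation*}
w_d(n)\le n^{-10/9+o(1)}.
\end{equation*}
Moreover, for every $\varepsilon>0$ there is a $d_0$ such that
$w_d(n)\le n^{-2+\varepsilon}$ for each $d\ge d_0$ and all sufficiently large $n$.
\label{th:slab}
\end{THEO}

\noindent{\bf Proof:}
Given points $p_1,\dots,p_n\in[0,1]^d$, form the normalized matrix with columns
$(1,p_j)/\sqrt{d+1}$. Some square submatrix $\Phi_S$ has least singular value at
most $\sigma=\sigma^*(n,d+1,d+1)$. A corresponding unit left singular vector
$(a_0,a)\in\R\times\R^d$ satisfies
\begin{equation*}
|a_0+\langle a,p_j\rangle|\le\sqrt{d+1}\,\sigma\quad\mbox{for all }j\in S.
\end{equation*}
In particular $|a_0|\le\sqrt d\,\|a\|+\sqrt{d+1}\,\sigma$. Since $\sigma\to0$, this
forces $\|a\|\gtrsim1$. The $d+1$ points indexed by $S$ therefore lie in a slab of
width $\lesssim\sigma$, and so
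\begin{equation}
w_d(n)\lesssim\sigma^*(n,d+1,d+1).
\label{eq:slab}
\end{equation}
Both statements now follow from (\ref{eq:square}) and
Theorem~\ref{th:doubling}. \qed

The construction of \cite{Strip} gives $n$ points in the unit square such that
every strip containing three of them has width at least $n^{-3/2+o(1)}$. By
(\ref{eq:slab}), it implies $\beta(3,3)\le3/2$. Theorem~\ref{th:doubling} then
shows that $\beta(m,m)>\beta(3,3)$ for all large $m$. Thus the growth exponent for
square submatrices depends on the dimension, although the packing exponent equals
one in every dimension.

\section{Conclusions}
\label{sec:conclusions}

For $k=2$, packing determines how the optimal RIP ratio grows with the signal
length. We have shown that this description fails for all $k\ge4$.
\begin{enumerate}
\item For every $4\le k\le m$, the optimal RIP ratio exceeds the packing bound by
a power of $n$.
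\item When $m-k$ is fixed and $m$ is large, the optimal RIP ratio is at least
$n^{4-\varepsilon}$, which is about the square of the packing bound.
\item In every dimension $d\ge3$, some $d+1$ of any $n$ points in the unit cube
lie in a slab that is polynomially thinner than the pigeonhole principle
guarantees.
\end{enumerate}

These results do not determine $\beta(m,k)$ for any $k\ge3$. The gain in
(\ref{eq:strict}) is small when $k$ is much smaller than $m$, our proof of
Theorem~\ref{th:doubling} gives no explicit value of $m_0$, and neither argument
applies to $k=3$. The main remaining question is whether $\beta(m,m)$ tends to
infinity with $m$. Theorem~\ref{th:baseline} allows it to be as large as $m-1$,
while the recursion (\ref{eq:Z}) yields no gain once $\kappa\ge2$.

\end{document}
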